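\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{On the joint law of the supremum and its location\\ under monotone standardization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We standardize a Gaussian process, or its absolute value, by a non-decreasing function that may vary from point to point. Suppose that the index space is locally compact, separable and metric, the paths are continuous, the variances are positive and no two coordinates are perfectly correlated. Then every joint law with continuous second marginal occurs as the law of the maximizing point and the supremum, and this law determines both variables almost surely. In particular, the uniform empirical process has a standardization, free of the sample size, under which the two variables converge to independent limits, one uniform and one Gumbel. We find its asymptotic form with the exact constant, and a Monte Carlo version that has the limit law exactly at every sample size.
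\end{abstract}

\section{Introduction and Main Results}

Let $F_n$ be the empirical distribution function of a sample $X_1,\ldots,X_n$ from the uniform law on $(0,1)$. Write $u_n(t)=\sqrt n\{F_n(t)-t\}$ and
$$
 Q_n(t)=\frac{\max\{|u_n(t)|,|u_n(t-)|\}}{\sqrt{t(1-t)}},\qquad 0<t<1.
$$
The weight was proposed by Anderson and Darling \cite{AD} in order to treat all points $t$ alike. Jaeschke \cite{Jaeschke} proves that $\sup_t Q_n(t)$, after an affine normalization, has the limiting distribution function
$$
 G(v)=\exp\{-2e^{-v}\},\qquad v\in\RR.
$$
Ferger \cite{Ferger} shows that the maximizing point is asymptotically independent of the supremum, but that it escapes to the boundary $\{0,1\}$. He also points out that without the weight the limiting location stays inside the interval and the independence is lost.

So each of the two statistics has just one of two desirable properties. A test should look for deviations everywhere, and its $p$-value should remain valid given the place where the deviation was found. We ask whether some standardization has both properties and, more generally, which joint laws of location and supremum are possible.

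\medskip
Let $T$ be a locally compact separable metric space and let $Q$ be a real process on $T$ with continuous paths. A \emph{standardization} is an upper semicontinuous function $g:T\times\RR\to[-\infty,\infty]$ that is non-decreasing in its second argument. It \emph{realizes} a probability measure $\nu$ on $T\times\RR$ if $t\mapsto g(t,Q(t))$ almost surely (a.s.) has exactly one maximizing point $\tau$, and
$$
 (\tau,V)\sim\nu,\qquad\text{where } V=\sup_{t\in T}g(t,Q(t)).
$$
We call $Q$ \emph{regular} if its law is absolutely continuous with respect to that of $Z$ or that of $|Z|$. Here $Z$ is a Gaussian process with continuous paths and positive variances, and $\mathrm{Corr}(Z(s),Z(t))<1$ for $s\ne t$. In the case of $|Z|$ we also require $\mathrm{Corr}(Z(s),Z(t))>-1$. Examples are fractional Brownian motion on $(0,\infty)$, the pinned Brownian sheet on $(0,1)^d$, every random vector with a Lebesgue density, and
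\begin{equation}\label{bridge}
 Q(t)=\frac{|B(t)|}{\sqrt{t(1-t)}},\qquad 0<t<1,
\end{equation}
where $B$ is a Brownian bridge.

According to the first theorem, the joint law of location and supremum can be chosen at will, and it then fixes both as functionals of the path.

\begin{theorem}\label{main}
Let $Q$ be regular and let $\nu$ be a probability measure on $T\times\RR$ whose second marginal has no atoms.
\begin{enumerate}
\item[(i)] There is a standardization that realizes $\nu$.
\item[(ii)] Any two standardizations that realize $\nu$ yield a.s.\ the same pair $(\tau,V)$. One of them is the \emph{canonical} standardization
\begin{equation}\label{canonical}
 g(t,y)=\inf\{v\in\RR:\PP(Q(t)>y,\,V<v)>0\}.
\end{equation}
\end{enumerate}
Conversely, if a law without atoms on $T\times\RR$ is realized for a regular process, then its second marginal has no atoms.
\end{theorem}

In particular, take $\nu=\mu\otimes G$ with an arbitrary law $\mu$ on $T$. Then the $p$-value $1-G(V)$ satisfies
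$$
 \PP(1-G(V)\le\alpha,\ \tau\in A)=\alpha\,\mu(A)\qquad\text{for all }\alpha\in[0,1]\text{ and all Borel sets }A.
$$
Thus the false rejections are spread over $T$ according to $\mu$, exactly and at all levels at once. Balancing a supremum test over its index set is also the aim of D\"umbgen and Wellner \cite{DW}, who use additive corrections, and of Liebl and Reimherr \cite{LR}, who use Kac--Rice bounds on the cells of a partition for smooth processes.

Special cases of the problem are known under other names. If $T$ is finite, then $\tau$ and $-V$ are the cause and the time of failure in a competing risks model with known copula. Zheng and Klein \cite{ZK} prove that the marginals of two risks are identifiable; see \cite{Carriere,LW} for more risks. If $T=(0,\infty)$ and $\nu$ is concentrated on the line $v=-t$, we obtain the inverse first-passage problem, which is solved for Brownian motion and diffusions in \cite{Anulova,CCCS,EJ}. Closest to Theorem \ref{main} is the Gauss transport of Bogachev and Kolesnikov \cite{BK}. In our terms they treat the unit sphere $T$ of $\RR^d$ and $Q(t)=\langle\xi,t\rangle$, where $\xi$ has a positive density on a convex body and $V\tau$ is to have a positive density on a ball. They show that the level sets of $V$, when smooth, move by a Gauss curvature flow. Their proof uses optimal transport and finite-dimensional compactness. Theorem \ref{main} provides this transport in infinite dimension, and it needs neither a density of $\nu$ nor a Markov property of $Q$.

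\medskip
We return to the empirical process. For a standardization $g$ put
$$
 V_n=\sup_{0<t<1}g(t,Q_n(t)),
$$
and let $\tau_n$ be the smallest maximizing point, or $\frac12$ if there is no such point. The next theorem requires no growth condition on $g$ and no monotonicity in $t$ near the boundary.

\begin{theorem}\label{empirical}
Let $\nu$ be a law on $(0,1)\times\RR$ whose second marginal has no atoms, and let $g$ realize $\nu$ for the process \eqref{bridge}. Then $\tau_n$ is a maximizing point with probability tending to one, and
$$
 (\tau_n,V_n)\stackrel{\mathcal D}{\rightarrow}\nu .
$$
In particular, for a suitable $g$ not depending on $n$,
\begin{equation}\label{independent}
 \lim_{n\to\infty}\PP(\tau_n\le x,\,V_n\le v)=x\exp\{-2e^{-v}\},\qquad x\in[0,1],\ v\in\RR .
\end{equation}
\end{theorem}

No continuous weight realizes the limit law in \eqref{independent}, even together with a continuous additive correction; see Remark \ref{affine}. We have no closed formula for the standardization that does. However, we can determine it for large deviations $y$, uniformly in $t$. Let $\varphi$ be the standard normal density.

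\begin{theorem}\label{shape}
Let $g$ be the canonical standardization of the process \eqref{bridge} for the product of the uniform law and $G$. Then, as $y\to\infty$, uniformly in $t\in(0,1)$,
\begin{equation}\label{pvalue}
 1-G(g(t,y))=(1+o(1))\Big(1-\exp\Big\{-\frac{y\,\varphi(y)}{t(1-t)}\Big\}\Big).
\end{equation}
Consequently, uniformly on every region where the explicit part of the right side is bounded below,
\begin{equation}\label{expansion}
 g(t,y)=\frac{y^2}{2}-\log y+\log\{t(1-t)\}+\frac12\log(8\pi)+o(1).
\end{equation}
\end{theorem}

In fact $(\tau,V)$ can be computed without knowing $g$. Suppose that we observe one path of a process whose law we can simulate. Add $N-1$ independent copies, and independently draw $N$ independent \emph{marks} from $\nu$. Label the marks $(t_1,v_1),\ldots,(t_N,v_N)$ so that $v_1>\cdots>v_N$. For $j=1,\ldots,N$ in turn, remove from the remaining paths the one that is highest at $t_j$, breaking ties uniformly at random, and give it the mark $(t_j,v_j)$. We call this procedure \emph{peeling}.

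\begin{theorem}\label{peeling}
Let $Q$, $\nu$ and $(\tau,V)$ be as in Theorem \ref{main}. Let $Y_n$ be jointly measurable processes on $T$ such that, for every compact $K$, $\sup_K|Y_n-Q|$ is measurable and tends to zero in probability. Let $(\tau_n^*,V_n^*)$ be the mark that $Y_n$ receives by peeling with $N=N_n$ paths. Then $(\tau_n^*,V_n^*)$ has exactly the law $\nu$ for every $n$. If $N_n\to\infty$, then
$$
 (\tau_n^*,V_n^*)\stackrel{\PP}{\rightarrow}(\tau,V).
$$
\end{theorem}

The exactness is that of a Monte Carlo test \cite{Dwass}. The substance of the theorem is that the added randomness disappears in the limit. Peeling is the serial dictatorship of assignment theory. For finitely many types of objects, Che and Kojima \cite{CK} identify its large-market limit under a random order with the mechanism of Bogomolnaia and Moulin \cite{BM}.

\begin{remark}
Peeling the process $Q_n$ gives the law in \eqref{independent} exactly for each $n$. By Theorem \ref{peeling} and the proof of Theorem \ref{empirical}, the result differs from $(\tau_n,V_n)$ by $o_\PP(1)$ when $N_n\to\infty$. Exactness requires some randomization, because $g(t,Q_n(t))$ takes at most $n+1$ values for each $t$. For the maximizing \emph{rank} it does not. Indeed, $Q_n(X_{i:n})$ is a function of $X_{i:n}$ made of two smooth pieces with non-vanishing derivative, so the vector $(Q_n(X_{i:n}))_{i\le n}$ has a density. By Theorem \ref{main} there are non-decreasing functions $g_{n,i}$ such that $\max_i g_{n,i}(Q_n(X_{i:n}))$ has the law $G$, while the maximizing index is uniform on $\{1,\ldots,n\}$ and independent of the maximum.
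\end{remark}

\section{The proofs}

Equip $C(T)$ with the topology of locally uniform convergence. This space is Polish and $(x,t)\mapsto x(t)$ is continuous. For a standardization $g$ and a set $K\subseteq T$ put
$$
 M_K(x)=\sup_{t\in K}g(t,x(t)),\qquad b(t,v)=\inf\{y\in\RR:g(t,y)\ge v\}.
$$
For compact $K$ the functional $M_K$ is upper semicontinuous on $C(T)$, so $M_T$ is measurable. Moreover,
\begin{equation}\label{inverse}
 g(t,y)\ge v\iff y\ge b(t,v),
\end{equation}
and hence $b$ is lower semicontinuous. We repeatedly use that a function on $C(T)$ takes only countably many values at its local minima. Indeed, each such value is the infimum of the function over a member of a countable base.

The first tool is a comparison inequality. Its proof adapts the uniqueness argument of Loynes \cite{Loynes} for Root's barrier, which is also used for distribution-constrained stopping in \cite{BEES}.

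\begin{lemma}\label{comparison}
Let $Q$ be any process with continuous paths. For $i=1,2$ let $g_i$ be a standardization that realizes $\nu_i$, with corresponding pair $(\tau_i,V_i)$. If $V_1$ has no atoms, then for every $w\in\RR$
$$
 \PP(V_1>w\ge V_2)\le\sup\{\nu_1(A)-\nu_2(A):A\subseteq T\times(w,\infty)\text{ Borel}\}.
$$
\end{lemma}

\begin{proof}
Let $A=\{(t,v):v>w,\ b_1(t,v)<b_2(t,v)\}$. If $V_1>V_2$, then \eqref{inverse} gives $b_1(\tau_1,V_1)\le Q(\tau_1)<b_2(\tau_1,V_1)$. Therefore
$$
 \PP(V_1>V_2,\,V_1>w)\le\nu_1(A).
$$
If $(\tau_2,V_2)\in A$, then $Q(\tau_2)\ge b_2(\tau_2,V_2)>b_1(\tau_2,V_2)$. Hence $\sup_t g_1(t,x(t))\ge V_2$ for all $x$ in a neighbourhood of $Q$. So either $V_1>V_2$, or this functional has a local minimum at $Q$. In the second case $V_1$ lies in a fixed countable set, which has probability zero. Thus
$$
 \nu_2(A)\le\PP(V_1>V_2>w).
$$
Subtracting the two inequalities gives the assertion.
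\end{proof}

In the proofs of Theorems \ref{main} and \ref{peeling}, regularity enters only through the next lemma. The use of Fubini's theorem along lines in part (b) parallels Lemma 2.7 of \cite{BK}.

\begin{lemma}\label{regular}
Let $Q$ be regular.
\begin{enumerate}
\item[(a)] Let $C\subseteq T\times\RR$ be closed. Almost surely, if $Q(t)\ge y$ for some $(t,y)\in C$, then $Q(t')>y'$ for some $(t',y')\in C$.
\item[(b)] For every standardization there is a countable set $D\subseteq[-\infty,\infty]$ such that a.s.\ either $M_T(Q)\in D$ or there is at most one maximizing point.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements pass to absolutely continuous laws. The case $|Z|$ follows by applying them to the Gaussian process $\epsilon Z(t)$ on $T\times\{-1,1\}$, because $g(t,|z|)=\max_{\epsilon}g(t,\epsilon z)$. So let $Q=Z$. If $\xi$ is a standard normal variable that is an affine combination of finitely many coordinates of $Z$, then $h(t)=\mathrm{Cov}(Z(t),\xi)$ is continuous, and $Z_0=Z-\xi h$ is independent of $\xi$.

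(a) If $\xi$ is the standardized version of $Z(t_0)$, then $h>0$ near $t_0$. Hence $C$ is a countable union of compact sets $C'$, each admitting a $\xi$ with $h(t)>0$ for all $(t,y)\in C'$. The function
$$
 r\mapsto\max_{(t,y)\in C'}\{Z_0(t)+rh(t)-y\}
$$
is strictly increasing. By Fubini's theorem it is a.s.\ non-zero at $r=\xi$, and (a) follows.

(b) For $s\ne t$ let $\xi$ be a positive multiple of the difference of the standardized versions of $Z(s)$ and $Z(t)$. Their correlation is less than one, so $h(s)>0>h(t)$. Choose compact neighbourhoods $K$ of $s$ and $K'$ of $t$ on which these signs persist. Countably many such products $K\times K'$ cover all pairs of distinct points. Let $D$ consist of the values that the corresponding functionals $M_K$ take at their local minima.

Fix one product and fix $Z_0$. Then $f_1(r)=M_K(Z_0+rh)$ is non-decreasing and $f_2(r)=M_{K'}(Z_0+rh)$ is non-increasing. If $f_1=f_2$ at two points $r<r'$, then $f_1(r)=f_1(r')$. Every $x$ close to $Z_0+r'h$ exceeds $Z_0+rh$ on $K$, so $M_K$ has a local minimum at $Z_0+r'h$, and $f_1(r')\in D$. Thus at most one $r$ satisfies $f_1(r)=f_2(r)\notin D$. By Fubini's theorem, $\PP(M_K(Z)=M_{K'}(Z)\notin D)=0$. Taking the union over the products proves (b).
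\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{peeling}]
We begin with uniqueness. If $g_1$ and $g_2$ realize $\nu$, then Lemma \ref{comparison}, applied in both orders and for all rational $w$, shows that $V_1=V_2$ a.s. Consequently $\tau_1$ and $\tau_2$ are both maximizing points for the standardization $\max\{g_1,g_2\}$. Its supremum has no atoms, so $\tau_1=\tau_2$ a.s.\ by Lemma \ref{regular}(b).

Next, consider peeling in the setting of Theorem \ref{peeling} with $N=N_n\to\infty$. The choice $Y_n=Q$ is always available. Let $(Y_{n,i},Q_{n,i})$, $i\le N$, be independent copies of $(Y_n,Q)$, the first being $(Y_n,Q)$ itself. Let $\zeta_{n,i}$ be the mark given to $Y_{n,i}$, and put
$$
 \Pi_n=\frac1N\sum_{i=1}^N\delta_{(Q_{n,i},\zeta_{n,i})}.
$$
Its marginals on $C(T)$ and on $T\times\RR$ are empirical measures of independent samples. They converge weakly, in probability, to the law of $Q$ and to $\nu$. Choose open sets $T_k\uparrow T$ with compact closures $K_k$. For each $k$, the fraction $\beta_{n,k}$ of indices $i$ with $\sup_{K_k}|Y_{n,i}-Q_{n,i}|>1/k$ tends to zero in probability. Every subsequence has a further subsequence along which all these convergences hold a.s. Fix an outcome for which they hold. Along that subsequence $(\Pi_n)$ is tight; let $\Pi$ be any limit point.

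If the paths $i$ and $i'$ receive marks $(t,v)$ and $(t',v')$ with $v>v'$, then $i'$ was still present when $i$ was removed, so $Y_{n,i'}(t)\le Y_{n,i}(t)$. Hence the open set
$$
 O_k=\big\{\big((x,t,v),(x',t',v')\big):v>v',\ t\in T_k,\ x'(t)>x(t)+2/k\big\}
$$
satisfies $(\Pi_n\otimes\Pi_n)(O_k)\le2\beta_{n,k}$. By the Portmanteau theorem, $(\Pi\otimes\Pi)(O_k)=0$ for every $k$. Therefore, if $(Q,\tau,V)$ and $(Q',\tau',V')$ now denote independent triples with law $\Pi$, then $(\tau,V)\sim\nu$ and
\begin{equation}\label{stable}
 \PP\big(V'<V,\ Q'(\tau)>Q(\tau)\big)=0 .
\end{equation}

Define $g$ from this triple by \eqref{canonical}. It is non-decreasing in $y$, and for real $v$
$$
 C_v:=\{(t,y):g(t,y)\ge v\}=\{(t,y):\PP(Q(t)>y,\,V<v)=0\}.
$$
This set is closed by Fatou's lemma, so $g$ is a standardization. From \eqref{stable} and Fubini's theorem we get $(\tau,Q(\tau))\in C_V$ a.s., that is,
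\begin{equation}\label{attained}
 g(\tau,Q(\tau))\ge V\quad\text{a.s.}
\end{equation}
On the other hand, fix $v$. Using a countable dense subset of $C_v$ and the continuity of the paths, we see that a.s.\ on $\{V<v\}$ we have $Q(t)\le y$ for all $(t,y)\in C_v$. By Lemma \ref{regular}(a) all these inequalities are a.s.\ strict. Thus the graph of $Q$ misses $C_v$, and $M_T(Q)\le v$ a.s.\ on $\{V<v\}$. Letting $v$ run through the rationals gives $M_T(Q)\le V$ a.s. Together with \eqref{attained} this shows that $V=M_T(Q)$ and that $\tau$ is a maximizing point. By Lemma \ref{regular}(b) it is the only one. This proves (i) and (ii).

For the converse part of Theorem \ref{main}, let $g$ realize a law without atoms and fix $v\in\RR$. Almost surely on $\{V=v\}$, the point $\tau$ is the only $t$ with $Q(t)\ge b(t,v)$. Lemma \ref{regular}(a), applied to $\{g\ge v\}$, then yields $Q(\tau)>b(\tau,v)$. For $t\ne\tau$ close to $\tau$ it follows that $b(t,v)>Q(t)>b(\tau,v)$. So $\tau$ is a strict local minimizer of $b(\cdot,v)$. There are only countably many of these, whence $\PP(V=v)=0$.

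It remains to finish Theorem \ref{peeling}. Given the marks, exchangeability shows that the first path receives each of them with probability $1/N$. Hence $(\tau_n^*,V_n^*)\sim\nu$ for every $n$ and $N$. By Theorem \ref{main} we may write $(\tau,V)=\zeta(Q)$ with a Borel map $\zeta$, and every limit point $\Pi$ above is the law $\Pi_0$ of $(Q,\zeta(Q))$. Thus $\Pi_n\to\Pi_0$ weakly in probability. The law of $(Q,\tau_n^*,V_n^*)$ is $\EE\Pi_n$, so it converges to $\Pi_0$ as well. Given $\epsilon>0$, Lusin's theorem provides a closed set $F$ with $\PP(Q\notin F)<\epsilon$ on which $\zeta$ is continuous. The set $\{(x,z):x\in F,\ \mathrm{dist}(z,\zeta(x))\ge\epsilon\}$ is closed and $\Pi_0$-null. Therefore
$$
 \limsup_{n\to\infty}\PP\big(\mathrm{dist}((\tau_n^*,V_n^*),\zeta(Q))\ge\epsilon\big)\le\epsilon . \qedhere
$$
\end{proof}

From now on $Q$ is the process \eqref{bridge}. To pass to $Q_n$ we need control near the boundary.

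\begin{lemma}\label{tails}
Let $g$ be a standardization and let $v\in\RR$ satisfy $\PP(V<v)>0$. Then
$$
 \lim_{\delta\downarrow0}\limsup_{n\to\infty}\PP\big(g(t,Q_n(t))\ge v\text{ for some }t\notin[\delta,1-\delta]\big)=0 .
$$
\end{lemma}

\begin{proof}
The laws of $Q$ and $Q_n$ are invariant under $t\mapsto1-t$, so it suffices to treat the left end. Write $b(t)=b(t,v)$ and
$$
 \kappa(\delta)=\PP\big(Q(t)\ge b(t)\text{ for some }t\le\delta\big).
$$
Since $\kappa(\delta)\le\PP(V\ge v)<1$, Blumenthal's zero-one law gives $\kappa(\delta)\to0$ as $\delta\downarrow0$. Each $Q(t)$ is the modulus of a standard normal variable, so in particular $b(t)\to\infty$ as $t\downarrow0$. The variables $1/(nX_{1:n})$ and $nF_n(1/n)$ are stochastically bounded, and hence so is $\sup_{t\le1/n}Q_n(t)$. Thus the interval $(0,1/n]$ is asymptotically negligible.

By the weighted approximation of Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason \cite{CCHM}, on a suitable probability space there are Brownian bridges $B_n$ with
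$$
 \Delta_n:=\sup_{1/n\le t\le1-1/n}\frac{n^{1/8}|u_n(t)-B_n(t)|}{\{t(1-t)\}^{3/8}}=O_\PP(1).
$$
Put $h_n(t)=n^{-1/8}t^{3/8}$ on $[1/n,1/2]$, and extend $h_n$ linearly to $[0,1]$ with $h_n(0)=h_n(1)=0$. Then $\int_0^1h_n'(t)^2dt\le1+\frac9{16}+2<4$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give, for every Borel set $E\subseteq C[0,1]$ and every $L>0$,
$$
 \PP(B+Lh_n\in E)\le e^{2L^2}\,\PP(B\in E)^{1/2}.
$$
Let $\delta<\frac12$, and let $E$ be the set of all $x$ with $x(t)\ge b(t)\sqrt{t(1-t)}$ for some $t\in(0,\delta]$. Then $\PP(B\in E)\le\kappa(\delta)$. If $\Delta_n\le L$ and $Q_n(t)\ge b(t)$ for some $t\in(1/n,\delta]$, then $B_n+Lh_n$ or $-B_n+Lh_n$ belongs to $E$. Consequently
$$
 \PP\big(Q_n(t)\ge b(t)\text{ for some }t\in(1/n,\delta]\big)\le\PP(\Delta_n>L)+2e^{2L^2}\kappa(\delta)^{1/2}.
$$
Let $n\to\infty$, then $\delta\downarrow0$, and finally $L\to\infty$.
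\end{proof}

\begin{proof}[Proof of Theorem \ref{empirical}]
By Donsker's theorem and the Skorokhod representation we may assume that $Q_n\to Q$ locally uniformly a.s. Let $K$ be compact. The function $t\mapsto g(t,Q_n(t))$ is upper semicontinuous and attains its maximum on $K$. Monotonicity and upper semicontinuity of $M_K$ give
\begin{equation}\label{usc}
 \limsup_{n\to\infty}M_K(Q_n)\le\lim_{\eta\downarrow0}M_K(Q+\eta)=M_K(Q),
\end{equation}
simultaneously for all compact $K$. Now fix $K$. If $M_K(Q)\ge v$ for a rational $v$, then by Lemma \ref{regular}(a) there are a.s.\ $t\in K$ and $y<Q(t)$ with $g(t,y)\ge v$, and so $M_K(Q_n)\ge v$ eventually. Hence $M_K(Q_n)\to M_K(Q)$ a.s.

Let $\epsilon>0$. Since $V$ has no atoms, there is a $v$ with $0<\PP(V<v)<\epsilon$. Choose $K=[\delta,1-\delta]$ so that $\PP(\tau\notin K)<\epsilon$ and the limit superior in Lemma \ref{tails} is less than $\epsilon$. Put $K'=\{t\in K:|t-\tau|\ge\epsilon\}$. Almost surely on $\{\tau\in K,\,V>v\}$, uniqueness of $\tau$ and \eqref{usc} yield
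$$
 M_K(Q_n)\to V>v,\qquad\limsup_{n\to\infty}M_{K'}(Q_n)\le M_{K'}(Q)<V .
$$
So, with probability at least $1-3\epsilon-o(1)$, the maximizing points for $Q_n$ form a non-empty compact set within distance $\epsilon$ of $\tau$, and $|V_n-V|<\epsilon$. Thus $(\tau_n,V_n)\to(\tau,V)$ in probability. Relation \eqref{independent} now follows from Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
We use the time $s=\log\{t/(1-t)\}$ and keep the symbols $Q$, $g$ and $\tau$. Then $Q=|U|$, where $U$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-s'|/2}$. The law $\mu$ of $\tau$ has the density $m(s)=t(1-t)$, which satisfies $m(s+h)\le e^{|h|}m(s)$. Put
$$
 p(s,y)=1-G(g(s,y)),\qquad\lambda(s,y)=\frac{y\varphi(y)}{m(s)},\qquad R_I=\inf_{s\in I}p(s,Q(s)).
$$
The variable $R=R_\RR=1-G(V)$ is uniform on $(0,1)$ and independent of $\tau$. With $\ell(\alpha)=-\log(1-\alpha)$ this gives
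\begin{equation}\label{identity}
 \EE\big[(1-R)^{-1};\ \tau\in I,\ R\le\alpha\big]=\mu(I)\,\ell(\alpha),\qquad 0\le\alpha<1.
\end{equation}

We first show that
\begin{equation}\label{lipschitz}
 p(s+h,y)\le e^{|h|}p(s,y)\qquad\text{for all }s,h,y\in\RR .
\end{equation}
The standardization $g_2=-\log p$ has the standard exponential supremum $S(Q)=-\log R$. By \eqref{canonical}, $g_2(s,y)$ is the essential infimum of $S(Q)$ on $\{Q(s)>y\}$. The standardization $g_1(s,y)=g_2(s-h,y)-|h|$ has the supremum $S(Q(\cdot+h))-|h|$. By stationarity, the law it realizes has on $\RR\times(0,\infty)$ the density $m(s-h)e^{-v-|h|}\le m(s)e^{-v}$. Lemma \ref{comparison} for rational $w>0$ therefore gives $S(Q(\cdot+h))-|h|\le S(Q)$ a.s. Taking essential infima on $\{Q(s+h)>y\}$, we obtain $g_2(s,y)-|h|\le g_2(s+h,y)$, which is \eqref{lipschitz}.

Now fix $h\in(0,\frac12]$ and put
$$
 I=[s,s+h],\qquad I'=[s-h^2,s+h+h^2],\qquad J=(s-4\log y,\,s+4\log y).
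$$
All asymptotic relations below refer to $y\to\infty$ and are uniform in $s$. We have
\begin{equation}\label{masses}
 \mu(I)\ge he^{-h}m(s),\qquad\mu(I')\le he^{4h}m(s),\qquad\mu(J)\le2y^4m(s).
\end{equation}
We need three facts about $U$. Pickands' theorem \cite[Theorem 12.2.9]{LLR} states that $\PP(\max_IU>y)\sim\frac h2y\varphi(y)$, and this holds for intervals of any fixed length $h$. By the Borell--Tsirelson inequality, the probability that $U$ exceeds $y$ and also falls below $-y$ on $I$ is $o(\varphi(y))$. Hence
\begin{equation}\label{pickands}
 \PP(\max_IQ>y)\sim hy\varphi(y).
\end{equation}
Secondly, the process $\pm U(a)\pm U(a')$, $a\in I$, $a'\in J\setminus I'$, has variances at most $2+2e^{-h^2/2}<4$ and expected supremum $O(\log y)$. The same inequality gives
\begin{equation}\label{double}
 \PP\big(\max_IQ>y,\ \sup_{J\setminus I'}Q>y-1\big)=o(\varphi(y)).
\end{equation}
Thirdly, let $H$ be $\{s\}$, $I$ or $I'$, and let $\mathcal F_H$ be generated by the restriction of $U$ to $H$. Suppose that $Q\le2y$ at the endpoints of $H$, which fails with probability $o(\varphi(y))$. Given $\mathcal F_H$, the values of $U$ at the two endpoints of $J$ are then independent normal variables with means $O(1/y)$ and variances $1-o(1)$. Their conditional and unconditional joint laws are thus at total variation distance $o(1)$. By the Markov property the same holds for the restriction of $U$ to $J^c$. Since
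$$
 \{R>r\}\subseteq\{R_{J^c}>r\}\subseteq\{R_{J^c}\ge r\}\subseteq\{R\ge r\}\cup\{R<r,\ \tau\in J\},
$$
we obtain, uniformly in $r\in[0,1]$,
\begin{equation}\label{far}
 1-r-o(1)\le\PP(R_{J^c}>r\mid\mathcal F_H)\le\PP(R_{J^c}\ge r\mid\mathcal F_H)\le1-r+r\mu(J)+o(1).
\end{equation}

For the upper bound let $\alpha=e^{-h}p(s,y)$. By \eqref{lipschitz}, $R_I<\alpha$ implies $\max_IQ>y$. Thus $\alpha\mu(I)\le\PP(\max_IQ>y)$, and \eqref{masses} and \eqref{pickands} yield for large $y$
\begin{equation}\label{crudeupper}
 p(s,y)\le3\lambda(s,y).
\end{equation}
In particular $\alpha\mu(J)\le6y^5\varphi(y)=o(1)$. On $\{\tau\in I\}$ we have $R=R_I\le R_{J^c}$. Since $\alpha\le e^{-h}<1$, it follows from \eqref{identity}, \eqref{far} and \eqref{pickands} that
$$
 \mu(I)\ell(\alpha)\le\EE\Big[\frac{\PP(R_{J^c}\ge R_I\mid\mathcal F_I)}{1-R_I};\ R_I<\alpha\Big]\le(1+o(1))hy\varphi(y).
$$
Therefore
\begin{equation}\label{upper}
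 \ell(e^{-h}p(s,y))\le(1+o(1))e^h\lambda(s,y).
\end{equation}

For the lower bound we again start with a crude estimate. Suppose that $p(s,y)\le e^{-h}$. If $y\le Q(s)\le2y$ and $R_{J^c}>p(s,y)$, then $R\le p(s,y)$ and $\tau\in J$. So \eqref{far} with $H=\{s\}$ gives
$$
 p(s,y)\mu(J)\ge(1-e^{-h}-o(1))\,\frac{2\varphi(y)}{y}.
$$
In view of \eqref{masses} we conclude that, for all large $y$ and all $s$,
\begin{equation}\label{crudelower}
 p(s,y)\ge\min\{e^{-h},\,y^{-7}\lambda(s,y)\}.
\end{equation}
Now suppose that $p(s,y)<e^{-2h}$, and this time let $\alpha=e^hp(s,y)<e^{-h}$. For $s'\in J$ and large $y$ we have $\lambda(s',y-1)\ge y^{-5}e^y\lambda(s,y)$. Hence \eqref{crudeupper} and \eqref{crudelower} show that $p(s',y-1)>\alpha$ for all $s'\in J$. By \eqref{lipschitz}, $\max_IQ>y$ implies $R_{I'}\le\alpha$. If in addition $Q\le y-1$ on $J\setminus I'$ and $R_{J^c}>R_{I'}$, then $\tau\in I'$ and $R=R_{I'}$. Using \eqref{identity} and \eqref{double}, and then \eqref{far} and \eqref{pickands}, we find
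$$
 \mu(I')\ell(\alpha)\ge\EE\Big[\frac{\PP(R_{J^c}>R_{I'}\mid\mathcal F_{I'})}{1-R_{I'}};\ \max_IQ>y\Big]-o(\varphi(y))\ge(1-o(1))hy\varphi(y).
$$
Thus
\begin{equation}\label{lower}
 \ell(e^hp(s,y))\ge(1-o(1))e^{-4h}\lambda(s,y)\qquad\text{whenever }p(s,y)<e^{-2h}.
\end{equation}

Finally, for $c,\lambda>0$ the ratio $(1-e^{-c\lambda})/(1-e^{-\lambda})$ lies between $1$ and $c$. So \eqref{upper} and \eqref{lower} imply
$$
 e^{-5h}-o(1)\le\frac{p(s,y)}{1-e^{-\lambda(s,y)}}\le e^{2h}+o(1),
$$
the lower bound being trivial if $p(s,y)\ge e^{-2h}$. Since $h$ is arbitrary, \eqref{pvalue} follows. Where $\lambda(s,y)$ is bounded, it gives $2e^{-g(s,y)}=\ell(p(s,y))\sim\lambda(s,y)$, and taking logarithms proves \eqref{expansion}.
\end{proof}

\begin{remark}\label{affine}
Suppose that $g(t,y)=w(t)y-c(t)$, with $w>0$ and $c$ continuous on $(0,1)$, realizes for the process \eqref{bridge} a product law whose first marginal $\mu$ has full support. For every $t_0$ and every non-degenerate compact interval $I\subset(0,1)$, independence gives
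$$
 \mu(I)\,\PP\big(g(t_0,Q(t_0))>v\big)\le\PP(\tau\in I,\,V>v)\le\PP(M_I(Q)>v).
$$
By \eqref{pickands} this fails for large $v$ if $\max_Iw<w(t_0)$. So $w$ is constant. It then also fails if $\min_Ic>c(t_0)$, so $c$ is constant too. But now $V=\infty$ a.s.\ by the law of the iterated logarithm, a contradiction. Hence no such $g$ realizes the law in \eqref{independent}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AD} Anderson, T.W., Darling, D.A.: Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. Ann. Math. Statist. \textbf{23}, 193--212 (1952)

\bibitem{Anulova} Anulova, S.V.: Markov times with given distribution for a Wiener process. Teor. Veroyatnost. i Primenen. \textbf{25}, 366--369 (1980)

\bibitem{BEES} Beiglb\"ock, M., Eder, M., Elgert, C., Schmock, U.: Geometry of distribution-constrained optimal stopping problems. Probab. Theory Related Fields \textbf{172}, 71--101 (2018)

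\bibitem{BK} Bogachev, V.I., Kolesnikov, A.V.: Mass transport generated by a flow of Gauss maps. J. Funct. Anal. \textbf{256}, 940--957 (2009). arXiv:0803.1436

\bibitem{BM} Bogomolnaia, A., Moulin, H.: A new solution to the random assignment problem. J. Econom. Theory \textbf{100}, 295--328 (2001)

\bibitem{Carriere} Carri\`ere, J.F.: Removing cancer when it is correlated with other causes of death. Biometrical J. \textbf{37}, 339--350 (1995)

\bibitem{CK} Che, Y.-K., Kojima, F.: Asymptotic equivalence of probabilistic serial and random priority mechanisms. Econometrica \textbf{78}, 1625--1672 (2010)

\bibitem{CCCS} Chen, X., Cheng, L., Chadam, J., Saunders, D.: Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. Ann. Appl. Probab. \textbf{21}, 1663--1693 (2011)

\bibitem{CCHM} Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L., Mason, D.M.: Weighted empirical and quantile processes. Ann. Probab. \textbf{14}, 31--85 (1986)

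\bibitem{DW} D\"umbgen, L., Wellner, J.A.: A new approach to tests and confidence bands for distribution functions. Ann. Statist. \textbf{51}, 260--289 (2023)

\bibitem{Dwass} Dwass, M.: Modified randomization tests for nonparametric hypotheses. Ann. Math. Statist. \textbf{28}, 181--187 (1957)

\bibitem{EJ} Ekstr\"om, E., Janson, S.: The inverse first-passage problem and optimal stopping. Ann. Appl. Probab. \textbf{26}, 3154--3177 (2016)

\bibitem{Ferger} Ferger, D.: On the supremum and its location of the standardized uniform empirical process. arXiv preprint (December 2025)

\bibitem{Jaeschke} Jaeschke, D.: The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. Ann. Statist. \textbf{7}, 108--115 (1979)

\bibitem{LLR} Leadbetter, M.R., Lindgren, G., Rootz\'en, H.: Extremes and Related Properties of Random Sequences and Processes. Springer, New York (1983)

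\bibitem{LR} Liebl, D., Reimherr, M.: Fast and fair simultaneous confidence bands for functional parameters. J. R. Stat. Soc. Ser. B \textbf{85}, 842--868 (2023)

\bibitem{LW} Lo, S.M.S., Wilke, R.A.: A copula model for dependent competing risks. J. R. Stat. Soc. Ser. C \textbf{59}, 359--376 (2010)

\bibitem{Loynes} Loynes, R.M.: Stopping times on Brownian motion: some properties of Root's construction. Z. Wahrsch. Verw. Gebiete \textbf{16}, 211--218 (1970)

\bibitem{ZK} Zheng, M., Klein, J.P.: Estimates of marginal survival for dependent competing risks based on an assumed copula. Biometrika \textbf{82}, 127--138 (1995)

\end{thebibliography}

\end{document}
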